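# The optimal cost of solving a nonlinear equation from function values of variable precision

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the cost of computing $D$ digits of a simple zero of a real function from approximate function values, as $D\to\infty$. The price of a value is assumed to scale linearly, in the asymptotic sense, with the number of digits requested. Its error may be anything within the requested tolerance, and other arithmetic is not charged. Brent showed in 1975 that inverse quadratic interpolation then costs as much as $2.8085\ldots$ evaluations at full precision, and he asked whether this can be improved. We show that it can, and that the best possible constant for analytic functions is $2.77748\ldots$. We construct a method attaining this constant and prove that no deterministic method has a smaller one, except on a meagre set of functions. The constant is the value of an explicit infinite linear program. Truncations of the program give the optimal constants for functions of class $C^L$, $L\geqslant2$. These decrease strictly with $L$, starting from the constant 3 of the secant method.

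**Keywords** Nonlinear equations · Multiple-precision arithmetic · Inverse interpolation · Computational efficiency · Lower bounds

**Mathematics Subject Classification** 65H05 · 65Y20 · 68Q17

## 1 Introduction

Finding the cheapest way to solve a nonlinear equation is a central task in the theory of iterative methods (see [7,10]). In this paper the problem is to compute a simple zero $r$ of a real function $f$ to $D$ binary digits, where $D$ is large.

Methods are usually ranked by the efficiency index $p^{1/C}$, where $p$ is the order of convergence and $C$ is the cost of one iteration. Newton's method has order two with two evaluations. Kung and Traub [7] reached order $2^{d-1}$ with $d$ evaluations and conjectured that no method without memory does better. Colbrook [5] has proved this conjecture, and Castro Marín [4] has obtained the corresponding bound for systems. For methods with memory, Brent, Winograd and Wolfe [3] showed that one new function value per step cannot give order above two. Sharma and Guha [9] derived a fifth order scalar scheme with three values of $f$ and one of $f'$, and applied it to systems. They price each operation in multiple-precision products and test the resulting ranking against running times in 4096-digit arithmetic.

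Running time is the quantity of real interest in such comparisons. The efficiency index describes it only when every evaluation is made at the same precision, and it is much cheaper to let the precision grow during the computation [1,2,6]. Let $w(b)$ be the cost of evaluating $f$ with error $2^{-b}$. Suppose that $w(tD)\sim t\,w(D)$, which is the standard model for fast multiplication. Brent [1] showed that the total cost is then asymptotically a constant multiple of $w(D)$. The constant is 4 for the discrete Newton method, 3 for the secant method, $2.8085\ldots$ for inverse quadratic interpolation and $2.8438\ldots$ for inverse cubic interpolation. A higher order therefore need not mean a lower cost. In [1, Sect. 5] he asked whether any method using values of $f$ has a constant below $2.8085\ldots$. We know of no answer in the literature, and of no nontrivial lower bound valid for all methods.

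Our goal is to find the optimal constant. We prove that, for analytic functions and deterministic methods using function values, it is

$$C_\infty=\min\Big\{\sum_{j\geqslant0}a_j+\sum_{l\geqslant1}c_l\Big\}=2.77748\ldots,\tag{1}$$

where the minimum is over nonnegative sequences with $a_0\geqslant1$ and

$$a_j\leqslant c_l+a_{j+1}+\cdots+a_{j+l}\qquad(j\geqslant0,\ l\geqslant1).\tag{2}$$

The lower bound allows unlimited memory and any adaptive choice of points and precisions. For functions of class $C^L$, the optimal constant $C_L$ is obtained by requiring $c_l=0$ for $l\geqslant L$.

The program has a simple meaning. With $j$ evaluations still to come, $a_jD$ digits of $r$ are known. By the end, $c_lD$ digits of the $l$th Taylor coefficient of $f$ at $r$ have been learnt. Each evaluation pays again for the digits of $r$ already known, and its remaining digits buy new information on the Taylor coefficients. Inequality (2) limits the accuracy that this information can deliver.

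The model and the use of inverse interpolation with variable precision are due to Brent [1,2]. Perturbing $f$ by polynomials that vanish at earlier points is a classical device [3]. Noisy information with a precision-dependent price is studied in [8], and the passage from worst-case bounds to individual functions in [11]. What is new here is the program (1), the method of varying order that attains its value, and the matching lower bound.

The paper is arranged as follows. Section 2 contains definitions and an error estimate. Section 3 gives a basic method, which already answers Brent's question. Its optimal version is constructed in Sect. 4. The lower bound is proved in Sect. 5, where the constants are also compared. In Sect. 6 we enclose $C_\infty$ numerically. Section 7 contains concluding remarks.

## 2 Preliminary results

### 2.1 Function classes

Let $I=[-\frac12,\frac12]$. For an integer $L\geqslant2$, let $X_L=C^L(I)$, with norm $\|g\|=\max_{k\leqslant L}\max_I|g^{(k)}|$. Let $X_\infty$ be the space of bounded holomorphic functions on $|z|<2$ that are real on the real axis, with the supremum norm. In both cases $|g|,|g'|\leqslant\|g\|$ on $I$. For $2\leqslant L\leqslant\infty$, put

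$$\mathcal F_L=\{f\in X_L:\ \|f-\mathrm{id}\|<\tfrac14\}.$$

Each $f\in\mathcal F_L$ satisfies $\frac34<f'<\frac54$ on $I$ and has a unique zero $r\in I$. Moreover $|r|<\frac14$ and $f(I)\supset[-\frac14,\frac14]$. Any $C^L$ or analytic function takes this form near a simple zero, after an affine change of variable and a scaling.

### 2.2 Computational cost

A *request* is a pair $(x,b)$ with $x\in I$ and $b\geqslant1$. An *admissible answer* is any real $v$ with $|v-f(x)|\leqslant2^{-b}$. The request costs $w(b)$, where $w$ is positive and nondecreasing and

$$\lim_{D\to\infty}\frac{w(tD)}{w(D)}=t\qquad\text{for every }t>0.\tag{3}$$

Examples are $w(b)=b\log^k(2b)$, $k\geqslant0$. By monotonicity, (3) holds uniformly for $t$ in compact subsets of $(0,\infty)$.

A *method* $\phi$ receives an integer $D$, makes requests, and outputs a point of $I$. Each request and the output are arbitrary deterministic functions of $D$ and the previous answers. Let $T(\phi,f,D)$ be the supremum of the total cost over all admissible answers. We set $T=\infty$ if some admissible answers lead to an infinite run or to an output farther than $2^{-D}$ from $r$. As in [1], work between evaluations is not charged.

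### 2.3 Asymptotic constant

The asymptotic constants of $\phi$ at $f$ and on $\mathcal F_L$ are

$$C(\phi,f)=\limsup_{D\to\infty}\frac{T(\phi,f,D)}{w(D)},\qquad C(\phi,\mathcal F_L)=\limsup_{D\to\infty}\sup_{f\in\mathcal F_L}\frac{T(\phi,f,D)}{w(D)}.$$

We use one known result [1, Sect. 3]. The discrete Newton method, with two values per step and doubling precision, gives error $2^{-D}$ at cost $(4+o(1))w(D)$. This is uniform on $\mathcal F_L$, because it uses only bounds for $f'$, $1/f'$ and $f''$, and a starting value is supplied by boundedly many steps of the contraction $x\mapsto x-f(x)$.

### 2.4 Error estimate

**Lemma 1** *Let $f\in\mathcal F_L$, and let $k\leqslant L$ be a positive integer. For $1\leqslant i\leqslant k$, let $v_i\in(0,\frac14]$ be an admissible answer to $(x_i,B_i)$, and suppose that $v_i\leqslant v_{i+1}/2$ for $i<k$. Let $Q$ be the polynomial of degree less than $k$ with $Q(v_i)=x_i$. Then*

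$$|Q(0)-r|\leqslant K\Big(v_1\cdots v_k+\sum_{i=1}^k2^{-B_i}\prod_{t<i}\frac{v_t}{v_i}\Big),\tag{4}$$

*where $K$ depends only on $k$.*

*Proof* The $k$th derivative of $f^{-1}$ is bounded uniformly on $\mathcal F_L$. Interpolation of the exact values $f^{-1}(v_i)$ therefore approximates $f^{-1}(0)=r$ with error $O(v_1\cdots v_k)$. The data $x_i$ differ from these values by at most $\frac43 2^{-B_i}$. The $i$th Lagrange weight at 0 has modulus $\prod_{t\ne i}v_t/|v_t-v_i|$. Its factors are at most $2v_t/v_i$ for $t<i$, and at most 2 for $t>i$. □

## 3 Basic method

Let $1=a_0>a_1>\cdots>0$ and $b_1,b_2,\ldots$ be summable sequences of parameters. We number the steps backwards, so that step 1 is the last. Fix $m\geqslant3$ and put

$$s=\sum_{i>m}a_i,\qquad A_i=(a_i+2s)D,\qquad B_i=(b_i+3s)D.$$

Use the discrete Newton method to find $y_m=y_{m-1}$ with error at most $2^{-A_{m-1}-1}$. For $i=m,m-1,\ldots,1$, compute

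$$\begin{aligned}x_i&=y_i+2^{-A_i},\\ v_i&=\text{the answer to }(x_i,B_i),\\ y_{i-1}&=Q_i(0)\quad\text{if }i<m,\end{aligned}\tag{5}$$

where $Q_i$ interpolates the pairs $(v_t,x_t)$ for $i\leqslant t\leqslant\min(m,i+L-1)$. The output is $y_0$. The displacement in the first line keeps the interpolation points separated. The next theorem gives the conditions on the parameters.

**Theorem 1** *Let $2\leqslant L\leqslant\infty$. Suppose that $\sum_i ia_i<\infty$ and that, for all $j\geqslant0$,*

$$a_j\leqslant\sum_{t=1}^La_{j+t},\tag{6}$$

$$a_j\leqslant b_i+\sum_{j<t<i}(a_t-a_i)\qquad(j<i\leqslant j+L).\tag{7}$$

*Then the asymptotic constant of scheme (5) on $\mathcal F_L$ is at most*

$$\sum_{i\geqslant1}b_i+3ms+4(a_{m-1}+2s).\tag{8}$$

*If $m$ tends to infinity sufficiently slowly with $D$, the constant is at most $\sum_ib_i$.*

*Proof* We show by downward induction that $|y_j-r|\leqslant2^{-A_j-1}$ for large $D$, uniformly in $f$. This holds for $j=m$ and $j=m-1$.

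Let $j\leqslant m-2$, and assume the estimate for all $i>j$. Then $2^{A_i}(x_i-r)\in[\frac12,\frac32]$ for these $i$. By (7) we have $b_i\geqslant a_{i-1}$, so $B_i\geqslant A_i+sD$. Hence $2^{A_i}v_i\in[\frac14,2]$ for large $D$. Since $A_i-A_{i+1}\to\infty$, Lemma 1 applies to $Q_{j+1}$.

At least two points are used, so (6) gives

$$\sum_{i=j+1}^{\min(m,j+L)}A_i\geqslant(a_j-s+4s)D=A_j+sD.$$

For each point used, (7) gives

$$B_i+\sum_{j<t<i}(A_t-A_i)\geqslant(a_j+3s)D=A_j+sD.$$

Thus (4) yields $|y_j-r|=O(2^{-A_j-sD})$, which completes the induction. In particular $|y_0-r|\leqslant2^{-D}$.

Adding the costs of the requests and of the starting value, and using (3), we obtain (8). Since $ms\leqslant\sum_{i>m}ia_i$, the last two terms of (8) tend to zero as $m\to\infty$. Choose increasing $D_m$ such that, for $D\geqslant D_m$, the worst-case cost divided by $w(D)$ exceeds (8) by at most $1/m$. Using the $m$th scheme for $D_m\leqslant D<D_{m+1}$ proves the last assertion. □

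Three interpolation points suffice to answer Brent's question. Let $\sigma=0.543689\ldots$ satisfy $\sigma+\sigma^2+\sigma^3=1$, and let $u=1/(2-\sigma^2)=0.5867\ldots$. Take $L=3$ and

$$a_i=u\sigma^{i-1}\quad(i\geqslant1),$$

$$b_1=1,\qquad b_2=1-a_1+a_2,\qquad b_3=a_1-a_2+a_3,\qquad b_i=3a_i\quad(i\geqslant4).$$

Condition (6) is an equality for $j\geqslant1$, and it reads $1\leqslant u/\sigma$ for $j=0$. The three conditions (7) with $j=0$ are equalities. Those with $j\geqslant1$ require $b_i/a_i$ to be at least $1/\sigma$ for $i\geqslant2$, at least $2+\sigma$ for $i\geqslant3$, and at least 3 for $i\geqslant4$. They hold because $b_2/a_2=2.29\ldots$ and $b_3/a_3=2+\sigma$. Since $\sigma^3/(1-\sigma)=(1-\sigma^2)/2$, we get

$$\sum_ib_i=\frac{5+u}{2}=2.7933\ldots<2.8085\ldots.\tag{9}$$

*Remark 1* For fixed $m$, scheme (5) performs a bounded number of arithmetic operations on numbers with $O(D)$ digits. This work is negligible under the assumption of [1] that a multiplication costs $o(w(D))$.

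## 4 Generalized method

We now choose the parameters optimally. Write

$$\Psi(a,c)=\sum_{j\geqslant0}a_j+\sum_{l\geqslant1}c_l,\qquad h_j(l)=c_l+\sum_{t=1}^la_{j+t}.$$

Call a pair of nonnegative sequences *feasible for $L$* if $a_0\geqslant1$, $c_l=0$ for $l\geqslant L$, and $a_j\leqslant h_j(l)$ for all $j\geqslant0$ and all integers $1\leqslant l\leqslant L$. Let $C_L$ be the infimum of $\Psi$ over these pairs.

When $L=\infty$ and $\Psi<\infty$, we put $c_\infty=0$ and also allow $l=\infty$. Then $h_j(\infty)=\lim_{l\to\infty}h_j(l)\geqslant a_j$, and $h_j$ attains its minimum on $1\leqslant l\leqslant L$.

With $\tau=(\sqrt5-1)/2$, the choice $a_j=\tau^j$, $c_1=1-\tau$, $c_l=0$ for $l\geqslant2$ is feasible and has $\Psi=3$. Hence $C_L\leqslant3$.

**Lemma 2** *For $2\leqslant L\leqslant\infty$, there is a feasible pair with $\Psi=C_L$, $a_0=1$ and*

$$a_j=\min_{1\leqslant l\leqslant L}h_j(l)\qquad(j\geqslant0).\tag{10}$$

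*The sequence $a$ is positive and strictly decreasing, and $a_{j+2}\leqslant a_j/2$ for large $j$.*

*Proof* Each defining constraint involves finitely many coordinates, and $\Psi$ is lower semicontinuous under coordinatewise convergence. The minimizers therefore form a nonempty compact set in the product topology. Choose one that maximizes $\sum_j2^{-j}a_j$. Scaling shows that $a_0=1$.

Suppose that (10) fails for some $j$. Then $h_j(L)>0$, so there is a least $i>j$ with $a_i>0$. Transfer a small amount from $a_i$ to $a_j$. The constraints with index $j$ survive because they have uniform slack. Those with an index strictly between $j$ and $i$ have left side zero. In a constraint with index below $j$, the right side contains $a_j$ whenever it contains $a_i$. Constraints with index at least $i$ are not harmed. The new pair is a minimizer with a larger value of $\sum_j2^{-j}a_j$, a contradiction.

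We have $c_1>0$, since otherwise $a$ would be nondecreasing. By (10),

$$a_j\geqslant a_{j+1}+\min(c_1,a_{j+2}).\tag{11}$$

Thus $a$ is nonincreasing. If $a_{j+1}=0$, then $a_j\leqslant h_j(L)=0$. As $a_0=1$, all terms are positive. The remaining assertions follow from (11) and $a_j\to0$. □

**Theorem 2** *For $2\leqslant L\leqslant\infty$, there is a method $\phi$ with $C(\phi,\mathcal F_L)\leqslant C_L$.*

*Proof* Take the pair of Lemma 2, and let $l_j$ be the least minimizer in (10). For $l<l'$, the difference

$$h_j(l')-h_j(l)=c_{l'}-c_l+\sum_{t=l+1}^{l'}a_{j+t}\tag{12}$$

decreases with $j$. Hence $l_0\leqslant l_1\leqslant\cdots$. For $i\geqslant1$, define

$$k_i=\#\{j\geqslant0:\ j<i\leqslant j+l_j\},\qquad b_i=c_{k_i}+k_ia_i.$$

Note that $1\leqslant k_i\leqslant\min(i,L)$.

Lemma 2 gives $\sum_iia_i<\infty$, and (6) is the inequality $a_j\leqslant h_j(L)$. For $j<i$, feasibility and the monotonicity of $a$ give

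$$a_j\leqslant h_j(k_i)=b_i+\sum_{t=j+1}^{j+k_i}(a_t-a_i)\leqslant b_i+\sum_{j<t<i}(a_t-a_i).$$

This is (7).

It remains to bound $\sum_ib_i$. Summing $a_j=h_j(l_j)$ over $j$, we obtain

$$\sum_{j\geqslant0}a_j=\sum_{j\geqslant0}c_{l_j}+\sum_{i\geqslant1}k_ia_i.\tag{13}$$

Since $j+l_j$ is nondecreasing, the indices counted by $k_i$ are $j,j+1,\ldots,i-1$, where $j=i-k_i$. The index $j$ is counted and $j-1$ is not. Hence $l_{j-1}\leqslant k_i\leqslant l_j$, with the convention $l_{-1}=1$. Distinct values of $i$ give distinct pairs $(j,k_i)$, and the ranges $l_{j-1}\leqslant k<l_j$ are disjoint. Therefore

$$\sum_{i\geqslant1}c_{k_i}\leqslant\sum_{j\geqslant0}\ \sum_{l_{j-1}\leqslant k\leqslant l_j}c_k\leqslant\sum_{j\geqslant0}c_{l_j}+\sum_{k\geqslant1}c_k.$$

With (13), this gives $\sum_ib_i\leqslant\Psi(a,c)=C_L$. Theorem 1 completes the proof. □

## 5 Computational efficiency

We next show that no method is more efficient than that of Theorem 2.

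**Lemma 3** *Let $2\leqslant L\leqslant\infty$ and $0<\kappa<C_L$, and let $U$ be a nonempty open subset of $\mathcal F_L$. For all sufficiently large $D$ and every method $\phi$, the inequality $T(\phi,f,D)>\kappa w(D)$ holds on a nonempty open subset of $U$.*

*Proof* **Step 1. Choice of constants.** Fix $\kappa'\in(\kappa,C_L)$. Call a pair *$\varepsilon$-feasible* if it satisfies the definition of feasibility with $a_j\leqslant h_j(l)+2\varepsilon$ in place of $a_j\leqslant h_j(l)$. There is $\varepsilon\in(0,1)$ such that

$$\Psi(a,c)>\kappa'+2\varepsilon\quad\text{for every $\varepsilon$-feasible pair}.\tag{14}$$

Otherwise a coordinatewise limit along a sequence $\varepsilon\to0$ would be feasible and would have $\Psi\leqslant\kappa'$.

Put $\beta=\varepsilon D$ and $M=\lceil3/\varepsilon\rceil$. Call a request *expensive* if its precision exceeds $\beta$. We interrupt the method as soon as a request takes its total cost above $\kappa w(D)$. The run is finite because each request costs at least $w(1)$.

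For large $D$, no answered request has precision above $4D$, since $\kappa<3$. By the uniformity of (3) on $[\varepsilon,4]$, the precisions of the answered expensive requests add up to at most $\kappa'D$. Their number $m$ is therefore at most $M$.

**Step 2. The answers.** Fix $f_0\in U$. Every inexpensive request is answered by the value of $f_0$. Let $(x_1,p_1),(x_2,p_2),\ldots$ be the expensive requests in the order in which they are made. Define

$$G_t=\{g\in X_L:\ \|g\|\leqslant2^{-\beta},\ |g(x_i)|\leqslant2^{-p_i}\text{ for }i<t\},\qquad\omega_t=\sup_{g\in G_t}|g(x_t)|.$$

The sets $G_t$ are symmetric and decreasing. They contain small constants, so $\omega_t>0$. When $x_t$ is named, choose $g_t\in G_t$ with $|g_t(x_t)|\geqslant\omega_t/2$ and $g_t(x_t)f_{t-1}(x_t)\geqslant0$. Put

$$f_t=f_{t-1}+4^{-t}g_t,$$

and answer $f_t(x_t)$. If the method stops, call its output $x_{m+1}$ and make the same modification once more. Let $f$ be the last function constructed.

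We have $\|f-f_0\|\leqslant2^{-\beta}/3$, so $f\in U$ for large $D$. Every answer differs from the value of $f$ by at most one third of its tolerance. The finitely many answers are thus admissible for all functions near $f$.

If the run was interrupted, the lemma follows. It also follows if the output is farther than $2^{-D}$ from the zero $r$ of $f$, since the zero depends continuously on the function. We assume from now on that

$$|x_{m+1}-r|\leqslant2^{-D},$$

and derive a contradiction.

All modifications after the $t$th use functions in $G_t$. Hence

$$\tfrac54|x_t-r|\geqslant|f(x_t)|\geqslant4^{-t}\big(\tfrac12-\tfrac13\big)\omega_t>0.$$

For $g\in G_t$ we have $|g(r)|\leqslant\omega_t+|x_t-r|$. Consequently

$$|g(r)|\leqslant4^{M+3}|x_t-r|\qquad(g\in G_t,\ 1\leqslant t\leqslant m+1).\tag{15}$$

**Step 3. Sorting the requests.** Relabel the expensive requests as $(z_i,B_i)$, $1\leqslant i\leqslant m$, so that the distances $\rho_i=|z_i-r|$ are nondecreasing. Put $A_i=-\log_2\rho_i$ and $A_0=D$. Then $A_1\geqslant\cdots\geqslant A_m>0$. For $0\leqslant j\leqslant m$ and $g\in X_L$, we claim that

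$$\|g\|\leqslant2^{-\beta},\quad|g(z_i)|\leqslant2^{-B_i}\ \ (i>j)\quad\Longrightarrow\quad|g(r)|\leqslant4^{M+3}2^{-A_j}.\tag{16}$$

For $j=0$, use (15) with $t=m+1$. For $j\geqslant1$, let $x_t$ be the earliest of the requests labelled $1,\ldots,j$. All earlier expensive requests have labels above $j$, so $g\in G_t$. Since $|x_t-r|\leqslant\rho_j$, (15) again applies.

**Step 4. Counting digits.** For $0\leqslant l<L$, put $P_{m,l}=\beta$. If $L$ is finite, also put $P_{j,L}=\beta$ for every $j$. For $j=m,\ldots,1$ and $0\leqslant l<L$, define

$$P_{j-1,l}=\min\big\{A_j+P_{j,l+1},\ \max(P_{j,l},\,B_j-lA_j)\big\}.\tag{17}$$

Informally, $P_{j,l}$ counts the digits of the $l$th Taylor coefficient determined by the requests with labels above $j$.

Fix $j\geqslant1$, and write $t_l=P_{j,l}+lA_j$ and $t'_l=P_{j-1,l}+lA_j$. Then (17) reads

$$t'_l=\min\{t_{l+1},\max(t_l,B_j)\}.$$

We check by downward induction on $j$ that $t_l$ is nondecreasing in $l$. This is clear for $j=m$. If it holds for $j$, then $t_l\leqslant t'_l\leqslant t_{l+1}$, and $t'_L=t_L$ when $L$ is finite. So $t'_l$ is nondecreasing. For $j\geqslant2$, adding $l(A_{j-1}-A_j)$ gives the assertion for $j-1$.

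It follows that $t'_l-t_l$ is the length of the part of $[t_l,t_{l+1}]$ lying below $B_j$. Hence

$$P_{j-1,l}\geqslant P_{j,l},\qquad\sum_{0\leqslant l<L}(P_{j-1,l}-P_{j,l})\leqslant\max(0,B_j-P_{j,0}).\tag{18}$$

**Step 5. Test functions.** We prove that

$$A_j\leqslant P_{j,0}+\gamma\qquad(0\leqslant j\leqslant m),\tag{19}$$

where $\gamma\geqslant0$ depends only on $M$ and $L$. Fix a smooth function $\psi$ that vanishes outside $(-1,1)$ and satisfies $0\leqslant\psi\leqslant\psi(0)=1$. For $0\leqslant j\leqslant m$ and $0\leqslant l<L$, we construct $q=q_{j,l}$ with

$$|q(r)|=2^{-P_{j,l}},\qquad|q(z_i)|\rho_i^{\,l}\leqslant2^{m-j}2^{-B_i}\quad(i>j).\tag{20}$$

It will have the form

$$q(x)=\theta\,\chi(x)\prod_{i\in S}(x-z_i),\qquad0<\theta\leqslant2^{-\beta},\quad S\subset\{j+1,\ldots,m\},$$

and it will be of one of two types:

- $\chi=1$;
- $L$ is finite, $|S|=L-1-l$, and $\chi(x)=\rho_k\psi((x-r)/\rho_k)$ for some $k>j$ exceeding every element of $S$.

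Start with $q_{m,l}=2^{-\beta}$. To pass from $j$ to $j-1$, we distinguish three cases.

(a) The first term gives the minimum in (17), and $l+1<L$. Take $q_{j-1,l}=(x-z_j)q_{j,l+1}$. It vanishes at $z_j$, and (20) follows from $|z_i-z_j|\leqslant2\rho_i$ for $i>j$.

(b) The first term gives the minimum, and $l+1=L$. Take $q_{j-1,l}=2^{-\beta}\rho_j\psi((x-r)/\rho_j)$. It has the required value at $r$ and vanishes at every $z_i$ with $i\geqslant j$.

(c) The second term gives the minimum. Take $q=q_{j-1,l}=2^{P_{j,l}-P_{j-1,l}}q_{j,l}$. The factor is at most 1, so only $i=j$ needs checking. We have $0\leqslant\chi(z_j)\leqslant\chi(r)$, and $|z_j-z_i|\leqslant2\rho_i$ for $i\in S$. Thus

$$|q(z_j)|\rho_j^{\,l}\leqslant2^{|S|}|q(r)|\rho_j^{\,l}\leqslant2^{m-j}2^{-P_{j-1,l}-lA_j}\leqslant2^{m-j}2^{-B_j}.$$

This completes the construction.

Now take $l=0$. We have $\|q_{j,0}\|\leqslant K2^{-\beta}$ for a constant $K\geqslant2^M$ depending only on $M$ and $L$. For the first type this is immediate. For the second, put $\xi=(x-r)/\rho_k$. Then

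$$q_{j,0}(x)=\theta\rho_k^L\,\psi(\xi)\prod_{i\in S}(\xi-\xi_i),\qquad|\xi_i|\leqslant1,$$

and the derivatives in $x$ of order at most $L$ are $O(\theta)$, because $\rho_k<1$. Applying (16) to $q_{j,0}/K$ proves (19).

**Step 6. The linear program.** If $B_j\leqslant P_{j,0}$, then rows $j-1$ and $j$ of the array $P$ agree by (18). Delete each such request together with row $j$, and renumber. We again write $m$ for the number of requests. Relations (17)–(19) and $P_{m,l}=\beta$ remain valid, and now $B_j>P_{j,0}$ for every $j\geqslant1$. Summing (18) gives

$$\kappa'D\geqslant\sum_{j=1}^mB_j\geqslant\sum_{j=0}^mP_{j,0}-\beta+\sum_{1\leqslant l<L}(P_{0,l}-\beta).\tag{21}$$

Define

$$a_j=\frac{P_{j,0}+\gamma}{D}\quad(0\leqslant j\leqslant m),\qquad c_l=\frac{P_{0,l}-\beta}{D}\quad(1\leqslant l<L),$$

and let all other terms be zero. By (19), $A_j\leqslant a_jD$. In particular $a_0\geqslant1$.

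Let $j\leqslant m$, let $1\leqslant l\leqslant L$ be an integer, and put $k=\min(l,m-j)$. Using the first term of (17) $k$ times, we get

$$P_{j,0}\leqslant A_{j+1}+\cdots+A_{j+k}+P_{j+k,k}.$$

If $k=l$, the last term is at most $P_{0,l}=\beta+c_lD$. Otherwise $j+k=m$, and it equals $\beta$. In both cases

$$a_j\leqslant h_j(l)+\varepsilon+\gamma/D.$$

So $(a,c)$ is $\varepsilon$-feasible for large $D$. On the other hand, (21) gives

$$\Psi(a,c)\leqslant\kappa'+\varepsilon+(M+1)\gamma/D.$$

For large $D$ this contradicts (14). □

**Theorem 3** *Let $2\leqslant L\leqslant\infty$, and let $w$ satisfy (3). For the methods of Sect. 2.2,*

$$\lim_{D\to\infty}\ \inf_\phi\ \sup_{f\in\mathcal F_L}\frac{T(\phi,f,D)}{w(D)}=C_L.$$

*Moreover, every such method satisfies $C(\phi,f)\geqslant C_L$ for all $f$ outside a meagre subset of $\mathcal F_L$.*

*Proof* The first assertion follows from Theorem 2 and Lemma 3. For $0<\kappa<C_L$ and an integer $D_0$, Lemma 3 shows that

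$$\{f\in\mathcal F_L:\ T(\phi,f,D)\leqslant\kappa w(D)\text{ for all }D\geqslant D_0\}$$

is nowhere dense. Countably many of these sets cover all $f$ with $C(\phi,f)<C_L$. □

By Baire's theorem, the lower bound holds on a dense set of fixed functions. Thus it also applies when the constant is defined separately for each function, as in [1].

*Remark 2* The efficiency analysis of [9] gives separate prices $\mu_0$ and $\mu_1$ to values and derivatives. Suppose that $f'$ may also be requested on $[-\frac14,\frac14]$, at cost $(\mu_1/\mu_0)w(b)$. If $L\geqslant3$ and $\mu_1\geqslant3\mu_0$, Theorem 3 is unchanged. Indeed, such a request can be answered by a central difference with step $2^{-b/2-2}$, using two values of precision $3b/2+3$. In Lemma 3 the budget serves only to make the run finite and to bound the total precision of the expensive requests. When the two new requests are expensive, they cost $(3+o(1))w(b)$, so this bound persists.

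### 5.1 Efficiency comparison

Consider first schedules of constant order $1/x$, that is, $a_j=x^j$ with $\frac12\leqslant x<1$. With the least admissible $c_l$, the objective is

$$\Psi(x)=\frac1{1-x}+\sum_{l\geqslant1}\max(0,\,1-x-\cdots-x^l).$$

At the orders of the secant, inverse quadratic and inverse cubic methods, this formula gives Brent's constants 3, $2.8085\ldots$ and $2.8438\ldots$. At $x=\frac12$, where each evaluation doubles the accuracy as in the Kung–Traub methods, it gives 3 again.

Let $\sigma$ be as in Sect. 3. Away from the corners of $\Psi$, we have

$$\Psi'(x)\leqslant(1-x)^{-2}-3-4x<0\quad(x<\sigma),\qquad\Psi'(x)\geqslant(1-x)^{-2}-2-2x>0\quad(x>\sigma).$$

So inverse quadratic interpolation has the best schedule of constant order. An improvement requires the order to vary, and the next theorem describes how it varies at the optimum.

**Theorem 4**

(i) *We have $3=C_2>C_3>C_4>\cdots$, and $C_L\to C_\infty$.*

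(ii) *For $L=\infty$, the pair of Lemma 2 and the least minimizers $l_j$ in (10) satisfy*

$$l_j=\sqrt{2j}+O(1),\qquad\frac{a_j}{a_{j+1}}<2,\qquad\lim_{j\to\infty}\frac{a_j}{a_{j+1}}=2.$$

*Proof* We use the following perturbation twice. Given $J$ and $k$, subtract a small $\delta>0$ from $a_1,\ldots,a_J$, and add $l\delta$ to $c_l$ for $l\leqslant k$. This changes $\Psi$ by

$$\big(\tfrac12k(k+1)-J\big)\delta.\tag{22}$$

It preserves every constraint with $l\leqslant k$ or $j\geqslant J$. The other constraints are preserved if they have uniform slack.

(i) For $L=2$, summing $a_j\leqslant a_{j+1}+a_{j+2}$ gives $\sum_{j\geqslant2}a_j\geqslant a_0$. Also $a_1+c_1\geqslant a_0$. Hence $C_2=3$.

For finite $L$, regard the pair of Lemma 2 as feasible for $L+1$. Its constraints with $l=L+1$ and $j<J$ have slack at least $a_{J+L}$. Taking $k=L$ and $J>L(L+1)/2$ in (22) gives $C_{L+1}<C_L$.

Clearly $C_\infty\leqslant C_L$. Scheme (5), with the optimal parameters for $L=\infty$ and with $m$ fixed, interpolates at no more than $m$ points. Its analysis is therefore valid on $\mathcal F_m$. By Theorem 3 and (8),

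$$C_m\leqslant C_\infty+3ms+4(a_{m-1}+2s),$$

and the right side tends to $C_\infty$.

(ii) Suppose that $l_J>k\geqslant1$. By (12), for $j\geqslant J$ and $l\leqslant k$,

$$h_j(l)-a_j\geqslant h_j(l)-h_j(l_J)\geqslant h_J(l)-h_J(l_J)>0.$$

Letting $j\to\infty$ also shows that $c_l>0$. Put $d_j=\min\{1,(2/3)^{j-J-k}\}$. Add $\delta d_j$ to each $a_j$, and subtract $(l-1)\delta$ from $c_l$ for $l\leqslant k$.

The constraints with $l>k$ survive because $d_j\leqslant d_{j+1}+d_{j+2}$. In those with $l\leqslant k$ and $j<J$, both sides increase by $\delta$. The remaining ones have uniform slack. Minimality now gives

$$\tfrac12k(k-1)\leqslant\sum_jd_j=J+k+3.$$

Thus $l_J$ is finite and at most $\sqrt{2J}+O(1)$.

Next take $k=l_J$. For $j<J$ and $l>k$, (12) gives

$$h_j(l)-a_j\geqslant h_j(l)-h_j(k)\geqslant a_{J+k}-a_{J+k+1}>0.$$

By (22), $J\leqslant k(k+1)/2$. This proves the estimate for $l_j$.

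Finally, the inequalities $a_{j+1}\leqslant h_{j+1}(l_j)$ and $a_j\leqslant h_j(l_{j+1})$, together with (10), give

$$2a_{j+1}-a_{j+1+l_j}\leqslant a_j\leqslant2a_{j+1}-a_{j+1+l_{j+1}}.$$

Since $l_j\to\infty$ and $a_{i+2}\leqslant a_i/2$ for large $i$, the assertions about $a_j/a_{j+1}$ follow. □

*Remark 3* An equation embeds in the system $(f(x_1),x_2,\ldots,x_n)=\mathbf 0$, so the worst-case lower bound holds for systems of every size. We make no claim that the upper bound extends to coupled systems. Scalar schemes can lose order there, and this happens to the scheme of [9]. For $\mathbf F(\mathbf x)=(x_1+x_2^2,\ x_2+x_1^2)$, one step of that scheme from $(t,0)$ has first component $-4t^4+O(t^7)$, so the step is not of order five.

## 6 Numerical results

We enclose $C_\infty$ by two certificates. The entries of Tables 1 and 2 are exact and can be checked by hand.

**Theorem 5** *We have $2.77748\leqslant C_\infty<2.777487$.*

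*Proof* For the lower bound, put $N_{-1}=0$ and $N_0=1.77748$. For $i\geqslant1$, define

$$e_i=\max_{0\leqslant l<i}\min(l,N_{i-1-l}),\qquad N_i=N_{i-1}+\max(0,\,N_{i-1}-e_i-1).$$

Both sequences are nondecreasing. Table 1 shows that $N_{17}-e_{18}<1$, so $N_i=N_{17}$ for all $i\geqslant17$.

**Table 1** Certificate for the lower bound

| $i$ | $e_i$ | $N_i$ | $i$ | $e_i$ | $N_i$ |
|---|---|---|---|---|---|
| 1 | 0 | 2.55496 | 10 | 4 | 5.44512 |
| 2 | 1 | 3.10992 | 11 | $N_5$ | 5.67576 |
| 3 | $N_0$ | 3.44236 | 12 | $N_6$ | 5.92256 |
| 4 | 2 | 3.88472 | 13 | $N_7$ | 6.09712 |
| 5 | $N_1$ | 4.21448 | 14 | 5 | 6.19424 |
| 6 | 3 | 4.42896 | 15 | $N_8$ | 6.33484 |
| 7 | $N_2$ | 4.74800 | 16 | $N_9$ | 6.44712 |
| 8 | $N_3$ | 5.05364 | 17 | $N_{10}$ | 6.44912 |
| 9 | $N_4$ | 5.22256 | 18 | $N_{11}$ | 6.44912 |

For $0<t\leqslant N_{17}$, let $j(t)$ be the index with $N_{j(t)-1}<t\leqslant N_{j(t)}$. Integrate (2), with $j=j(t)$ and $l=\lceil t\rceil$, over this interval.

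Each $c_l$ receives weight at most 1. The condition $j(t)<i$ means $t\leqslant N_{i-1}$, and the condition $j(t)+\lceil t\rceil<i$ means $t\leqslant e_i$. So $a_i$ occurs on the right exactly when $e_i<t\leqslant N_{i-1}$. Hence

$$N_0a_0+\sum_{i\geqslant1}(N_i-N_{i-1})a_i\leqslant\sum_{l\geqslant1}c_l+\sum_{i\geqslant1}(N_{i-1}-e_i)a_i.$$

Since $N_{i-1}-e_i\leqslant1+N_i-N_{i-1}$, every feasible pair satisfies $\Psi\geqslant(1+N_0)a_0\geqslant2.77748$.

For the upper bound, take the entries of Table 2, with $a_j=(2/3)^{j-22}$ for $j\geqslant22$ and $c_l=0$ for $l\geqslant6$.

**Table 2** Certificate for the upper bound, before division by $a_0$

| Terms | Values |
|---|---|
| $a_0,\ldots,a_7$ | 1340561, 778600, 418292, 216639, 112128, 57984, 29480, 14986 |
| $a_8,\ldots,a_{21}$ | 7617, 3840, 1936, 976, 492, 248, 125, 63, 32, 16, 8, 4, 2, 1 |
| $c_1,\ldots,c_5$ | 561961, 143669, 31541, 2061, 125 |

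For $l=1,\ldots,5$, the differences $c_l-c_{l+1}$ are $a_2,a_4,a_6,a_{10},a_{14}$. Also

$$h_j(l+1)-h_j(l)=a_{j+l+1}-(c_l-c_{l+1}).$$

Therefore $h_j$ is least at $l=2$ for $j=0$, at $l=3$ for $j=1$, at $l=4$ for $2\leqslant j\leqslant4$, at $l=5$ for $5\leqslant j\leqslant7$, and at $l=6$ for $j\geqslant8$. This least value equals $a_j$ for $j\leqslant16$ and exceeds it afterwards. The pair is thus feasible.

The sums are $\sum a_j=2984033$ and $\sum c_l=739357$. Dividing by $a_0$ gives

$$C_\infty\leqslant\frac{3723390}{1340561}<2.777487.\qquad\square$$

Table 3 compares the last six steps of this nearly optimal schedule with those of inverse quadratic interpolation. In both cases the precision shown is $b_i=\min_l(c_l+la_i)$. The new schedule spends more on the early, cheap evaluations. It recovers the expense on the two evaluations preceding the last.

**Table 3** Accuracies $a_i$ and precisions $b_i$ as fractions of $D$, rounded

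| $i$ | 6 | 5 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|
| $a_i$, inverse quadratic | 0.026 | 0.048 | 0.087 | 0.161 | 0.296 | 0.544 |
| $a_i$, Table 2 | 0.022 | 0.043 | 0.084 | 0.162 | 0.312 | 0.581 |
| $b_i$, inverse quadratic | 0.077 | 0.143 | 0.262 | 0.482 | 0.752 | 1 |
| $b_i$, Table 2 | 0.090 | 0.153 | 0.274 | 0.430 | 0.731 | 1 |

## 7 Concluding remarks

Under the cost assumption (3), deterministic computation of a simple zero of an analytic function from its approximate values costs, in the worst case, asymptotically $2.77748\ldots$ evaluations at full precision. This answers Brent's question. It also shows that inverse quadratic interpolation costs only about 1.1% more than the best method that can exist in this model. The optimal method constructed here has no fixed order: it nearly doubles the accuracy in its early steps and slows down towards the end. For functions known only to be of class $C^2$, the constant of the secant method is optimal, and each further derivative lowers the optimal constant strictly.

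The results are asymptotic in $D$, and we have made no timing experiments. They do not determine the optimal constant for randomized methods, for cheap derivatives, for coupled systems, or for costs with $w(tD)\sim t^\alpha w(D)$ and $\alpha>1$.
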